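# Generic Convergence of Multiblock Inertial ADMM with a Damped Multiplier Step for Coercive Nonsmooth Nonconvex Tame Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the nonconvex alternating direction method of multipliers (ADMM) usually need a smooth block that controls the multiplier. We show that such a block is unnecessary for almost every right-hand side. We consider any number of lower semicontinuous blocks coupled by smooth constraints $c(x)=b$. The data are semialgebraic, or more generally definable, the objective is bounded below, and a coercivity condition holds. No block has to be continuous or weakly convex, and no rank condition or constraint qualification is assumed. For every $b$ outside a closed set of lower dimension, the Gauss–Seidel inertial proximal ADMM converges from a nearly feasible start to a KKT point, provided that the fixed penalty is large and the multiplier step is sufficiently damped. The proximal weight is proportional to the penalty, the inertia stays uniformly below $1/2$, and the two thresholds depend on the problem. The proof rests on a generic error bound: up to the KKT residual, the multiplier is a Lipschitz function of the objective value. Examples show that neither the exceptional set nor the damping can be removed.

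## 1. Introduction

We study the multiblock problem

$$
\min\ F(x)=h(x)+\sum_{i=1}^N f_i(x_i)\qquad\text{s.t. } c(x)=b, \tag{1}
$$

where $x=(x_1,\dots,x_N)\in\mathbb R^n$, the maps $h:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, and the $f_i$ are proper and lower semicontinuous. A block may be a sparsity count, a rank function, or the indicator of a nonconvex set. An important case is the consensus problem

$$
\min\ g(x_0)+\sum_{i=1}^N f_i(x_i)\qquad\text{s.t. } x_i-x_0=0,\quad i=1,\dots,N. \tag{2}
$$

ADMM minimizes the augmented Lagrangian

$$
L_\rho(x,y)=F(x)+\langle y,c(x)-b\rangle+\frac\rho2\|c(x)-b\|^2 \tag{3}
$$

over one block at a time and then takes an ascent step in $y$.

In the nonconvex case, the difficulty is to control this ascent. Li and Pong [2], Hong et al. [3], Wang et al. [4] and Bolte et al. [5] use a smooth block together with a range or surjectivity condition, so that the multiplier can be recovered from a Lipschitz gradient. Liu and Dang [1] asked whether inertial ADMM converges with more than two blocks. For (2), they corrected the multiplier step so that $y_i^k=-\nabla f_i(x_i^k)$ holds exactly. Their analysis therefore needs smooth $f_i$, although both local functions in their experiment, an $\ell_{1/2}$ penalty and an $\ell_1$ penalty, are nonsmooth.

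Without a range condition, three-block ADMM can diverge even on a linear system [6]. Hong and Luo [7] obtained convergence for structured convex problems by damping the multiplier step. Zhang and Luo [8] treated smooth nonconvex objectives over polyhedra by a smoothed method. Kong and Monteiro [9] proved complexity bounds for a modified ADMM whose nonsmooth terms are convex. De Marchi et al. [10] allow general lower semicontinuous terms, but their penalty may tend to infinity. The closest result is due to Lin et al. [11]. For two nonsmooth blocks and a fixed penalty, they prove stationarity of cluster points and an $O(\varepsilon^{-2})$ complexity bound under a graph subtransversality condition.

Another line of work asks what holds for typical data. Drusvyatskiy et al. [12] described the local structure of semialgebraic problems under generic tilts and shifts. Bolte et al. [13] proved that qualification conditions hold generically in smooth semialgebraic programming.

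Our purpose is to show that a substitute for the identity $y_i=-\nabla f_i(x_i)$ holds generically, with no smoothness of $F$. For definable data and almost every $b$, on bounded sets of points and values near feasibility,

$$
\|\lambda-\Lambda(F(x))\|\le\kappa\big(\|\xi\|+\|c(x)-b\|\big)
\quad\text{whenever}\quad \xi\in\hat\partial F(x)+\nabla c(x)^T\lambda, \tag{4}
$$

where $\Lambda$ is a Lipschitz function of one real variable. This yields a potential function for ADMM. Under Assumption 1 below (definability, a lower bound and coercivity), we obtain the following results for Algorithm 1.

- For almost every $b$, a nearly feasible start, a large fixed penalty and a small fixed damping factor, the whole primal–dual sequence converges to a KKT point. The number of blocks is arbitrary, and boundedness of the iterates is proved (Theorem 2).
- For almost every pair consisting of a linear tilt and a right-hand side, this convergence is linear (Theorem 3).
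- Given a feasible point and a lower bound on $F$, a restart rule needs no knowledge of the thresholds. For almost every $b$, it changes the parameters finitely often and all cluster points are KKT points (Theorem 4).
- For (2) with finite losses $f_i(x)=\phi_i(A_ix-d_i)$, the first result holds with exact consensus constraints for almost all data $d$ (Corollary 1).

These results complement [11], whose condition allows nonunique multipliers and can therefore hold at right-hand sides that are exceptional here.

Section 2 collects the tools. Section 3 presents the algorithm and its analysis. Section 4 gives the consensus application and two counterexamples, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean, and $\nabla c$ is the $m\times n$ Jacobian. If $F(x)$ is finite, the Fréchet subdifferential $\hat\partial F(x)$ consists of all $\zeta$ with

$$F(x')\ge F(x)+\langle\zeta,x'-x\rangle+o(\|x'-x\|).$$

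Otherwise it is empty. For (1), we have $\hat\partial F(x)=\nabla h(x)+\prod_i\hat\partial f_i(x_i)$. Put

$$
\mathcal G=\{(x,\lambda,\xi):\ \xi-\nabla c(x)^T\lambda\in\hat\partial F(x)\}. \tag{5}
$$

**Definition 1.** A pair $(x,y)$ is a *KKT point* of (1) if $c(x)=b$ and $(x,y,0)\in\mathcal G$.

This implies the usual KKT condition with limiting subgradients.

"Definable" refers to a fixed o-minimal structure on the real field, and may be read as "semialgebraic" throughout. We use the following standard facts [15].

**(D1)** First-order formulas in definable data define definable sets. A definable family of nonempty sets has a definable selection.

**(D2)** A definable function on $(0,t_0)$ is continuous and either constant or strictly monotone on some interval $(0,t_1)$.

**(D3)** Definable sets and maps admit finite $C^2$ cell decompositions. In particular, a definable map on an open set is $C^2$ on a dense open definable subset. If a definable subset of $\mathbb R^m$ has empty interior, its closure has dimension less than $m$ and measure zero.

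We also use the uniform Kurdyka–Łojasiewicz (KL) inequality ([16] and [17, Lemma 6]). Let $\Theta$ be proper, lower semicontinuous and definable, with a constant finite value $v$ on a compact set $\Omega$. Then there are $\varepsilon>0$ and a continuous concave $\varphi:[0,\varepsilon)\to[0,\infty)$, which vanishes at $0$ and is $C^1$ with $\varphi'>0$ on $(0,\varepsilon)$, such that

$$
\varphi'(\Theta(w)-v)\,\|\zeta\|\ge1 \tag{6}
$$

whenever $\operatorname{dist}(w,\Omega)<\varepsilon$, $\ v<\Theta(w)<v+\varepsilon$ and $\zeta\in\hat\partial\Theta(w)$.

The next two lemmas are of a standard kind in stratification theory; see [14]. A *box* is a set $U\times(0,t_0)$, where $U\subset\mathbb R^m$ is an open ball and $t_0>0$.

**Lemma 1.** *If finitely many definable sets cover a box, then one of them contains a box.*

*Proof.* Definable subsets of the line are finite unions of points and intervals. Hence, for each $b\in U$, one of the sets contains a segment $\{b\}\times(0,t(b))$. By (D3), the same set works for all $b$ in some ball. Choose $t(b)>0$ definably. On a smaller ball it is continuous and bounded away from zero. □

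**Lemma 2.** *Let $X$ be a bounded definable map on a box, and let $X_0(b)=\lim_{t\downarrow0}X(b,t)$. There is a smaller box $U\times(0,t_1)$ on which $X$ is $C^1$, such that $X_0$ is $C^1$ on $U$ and*

$$\nabla_bX(b,t)\to\nabla X_0(b)\qquad(t\downarrow0)\quad\text{for every } b\in U.$$

*Proof.* The limit $X_0$ exists by (D2) and is definable. By (D3) and Lemma 1, we may assume that both maps are $C^1$. Let $G(b,t)$ be a component of $X(b,t)-X_0(b)$. By (D2), $\partial G/\partial b_j$ has a limit $l(b)\in[-\infty,\infty]$ as $t\downarrow0$.

Suppose that $l>0$ on a ball. By (D3), $l>2\delta$ on a smaller ball for some $\delta>0$. Lemma 1 then gives a box on which $\partial G/\partial b_j>\delta$. For a suitable fixed $b$ and $s>0$, we obtain

$$G(b+se_j,t)-G(b,t)\ge\delta s$$

for all small $t$. This is impossible, because the left side tends to zero. The case $l<0$ is the same.

Thus $\{l\ne0\}$ is nowhere dense. Choose a ball that avoids these sets for all components and all $j$. □

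## 3. Algorithm and Convergence Analysis

Fix $\eta>0$, $\theta\in[0,1/2)$ and a matrix $E\in\mathbb R^{m\times n}$.

**Algorithm 1** (damped inertial ADMM). Choose $\rho>0$, $\alpha\in(0,1]$, $\theta_k\in[0,\theta]$, $x^0\in\operatorname{dom}F$ and $y^0\in\mathbb R^m$. Set $\tau=\eta\rho$ and $x^{-1}=x^0$. For $k\ge0$, compute

$$
\begin{cases}
z^k=x^k+\theta_k(x^k-x^{k-1}),\\[2pt]
x_i^{k+1}\in\operatorname*{argmin}\limits_{u}\Big\{L_\rho(x_1^{k+1},\dots,x_{i-1}^{k+1},u,x_{i+1}^k,\dots,x_N^k,y^k)+\dfrac\tau2\|u-z_i^k\|^2\Big\},\quad i=1,\dots,N,\\[2pt]
y^{k+1}=y^k+\alpha\big[\rho(c(x^{k+1})-b)+\tau E(x^{k+1}-z^k)\big].
\end{cases} \tag{7}
$$

*Remark 1.* The choice $E=0$ gives the usual multiplier step, damped as in [7]. For (2), the choice $E(x_0,\dots,x_N)=(x_1,\dots,x_N)$ and $\alpha=1$ gives the method of [1] with constant $\tau$.

**Assumption 1.**

(i) Each $f_i$ is proper, lower semicontinuous and definable. The maps $h$ and $c$ are definable and have locally Lipschitz derivatives.

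(ii) $F$ is bounded below, and $F+\|c\|^2$ has bounded sublevel sets.

Assumption 1 is in force from now on. After adding a constant, we take $F\ge0$. Then $L_\rho(\cdot,y)\ge-\|y\|^2/(2\rho)$, so every subproblem has a minimizer. Any minimizer may be selected.

We begin with the estimate on multipliers.

**Definition 2.** The vector $b$ is *regular* if, for all $R>0$ and $v\in\mathbb R$, there are $\bar\lambda\in\mathbb R^m$ and $t>0$ such that

$$
t\|\lambda-\bar\lambda\|\le\|\xi\|+\|c(x)-b\| \tag{8}
$$

for all $(x,\lambda,\xi)\in\mathcal G$ with $\|x\|\le R$, $\ |F(x)-v|\le t$ and $\|c(x)-b\|\le t$.

**Theorem 1.** *Under Assumption 1(i), every $b$ outside a closed definable set of dimension less than $m$ is regular.*

The proof adapts the level-set argument behind Thom's $a_f$ condition, whose o-minimal theory is developed in [14].

*Proof.* The set of nonregular vectors is definable by (D1). By (D3), it suffices to show that it contains no ball. Suppose that it contains a ball $U_0$.

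*Step 1: a family of violations.* For $b\in U_0$, choose definably a pair $R(b),v(b)$ for which Definition 2 fails. After shrinking $U_0$, the function $R$ is bounded, and $v$ is $C^2$ with an $L$-Lipschitz gradient.

Take a smaller ball $U$ and $t_0>0$ such that $Lt_0\le1/2$ and the $t_0$-neighborhood of $U$ lies in $U_0$. Use the failure of (8) with $\bar\lambda=-\nabla v(b)$. This gives a definable family $(x,\lambda,\xi)(b,t)\in\mathcal G$ on $U\times(0,t_0)$, with $x$ bounded, such that

$$
|F(x)-v(b)|\le t,\qquad \|c(x)-b\|\le t,\qquad \|\xi\|+\|c(x)-b\|<t\|\lambda+\nabla v(b)\|. \tag{9}
$$

On the open set $c^{-1}(U_0)$, define $\Phi=F-v\circ c$. Put $\mu=\lambda+\nabla v(c(x))$. By (9),

$$\|\mu-(\lambda+\nabla v(b))\|\le L\|c(x)-b\|\le\tfrac12\|\lambda+\nabla v(b)\|.$$

Consequently,

$$
\mu\ne0,\qquad \|\xi\|\le2t\|\mu\|,\qquad \xi-\nabla c(x)^T\mu\in\hat\partial\Phi(x). \tag{10}
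$$

*Step 2: parametrization by the value of $\Phi$.* By (9), $\omega(b,t)=\Phi(x(b,t))$ tends to zero as $t\downarrow0$. By (D2) and Lemma 1, we may pass to a box on which the functions $\omega(b,\cdot)$ are continuous and are all zero, all strictly increasing, or all strictly decreasing.

In the first case, put $t(b,\sigma)=\sigma$. In the other cases, let $t(b,\cdot)$ be the inverse of $|\omega(b,\cdot)|$. This inverse is definable, and its domain contains a box by Lemma 1.

In every case $t(b,\sigma)\to0$ as $\sigma\downarrow0$, and $X(b,\sigma)=x(b,t(b,\sigma))$ satisfies

$$
\Phi(X(b,\sigma))=\nu\sigma \tag{11}
$$

with a constant $\nu\in\{-1,0,1\}$. The right side does not depend on $b$.

*Step 3: differentiation in $b$.* Apply Lemma 2 to $X$, and fix $b$ in the resulting ball. Then $J_\sigma=\nabla_bX(b,\sigma)$ converges to $\nabla X_0(b)$. By (9), $c\circ X_0$ is the identity, so

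$$\nabla c(X(b,\sigma))J_\sigma\to I.$$

If $\zeta\in\hat\partial\Phi(X(b,\sigma))$, then (11) gives

$$0\ge\langle\zeta,J_\sigma(b'-b)\rangle+o(\|b'-b\|)$$

for $b'$ near $b$. Hence $J_\sigma^T\zeta=0$. For the subgradient in (10), this reads

$$
\big(\nabla c(X(b,\sigma))J_\sigma\big)^T\frac{\mu}{\|\mu\|}=J_\sigma^T\frac{\xi}{\|\mu\|}.
$$

As $\sigma\downarrow0$, the norm of the left side tends to $1$. By (10), the right side tends to $0$. This is a contradiction. □

**Lemma 3.** *Let $b$ be regular and $R>0$. There are $\kappa,\varepsilon>0$ and a bounded Lipschitz map $\Lambda:\mathbb R\to\mathbb R^m$ such that (4) holds whenever $\|x\|\le R$, $\ |F(x)|\le R$ and $\|c(x)-b\|\le\varepsilon$.*

*Proof.* Cover $[-R,R]$ by finitely many intervals $(v_j-t_j,v_j+t_j)$ from Definition 2, with associated vectors $\bar\lambda_j$. Choose smooth functions $\chi_j\ge0$, compactly supported in these intervals, whose sum is $1$ on $[-R,R]$. Put

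$$\Lambda=\sum_j\chi_j\bar\lambda_j,\qquad \varepsilon=\min_jt_j,\qquad \kappa=1/\varepsilon.$$

Then $\|\lambda-\Lambda(F(x))\|\le\sum_j\chi_j(F(x))\|\lambda-\bar\lambda_j\|$, and (8) applies to every nonzero term. □

We now turn to the iterates. Write $w^k=(x^k,y^k)$, $\ r^k=c(x^k)-b$, $\ s_k=\|x^k-x^{k-1}\|$, and

$$
D_k=(s_{k+1}^2+s_k^2)^{1/2},\qquad q^k=r^{k+1}+\eta E(x^{k+1}-z^k),\qquad \lambda^{k+1}=y^k+\rho q^k.
$$

Since $\|x^{k+1}-z^k\|\le2D_k$, we have

$$
y^{k+1}=y^k+\alpha\rho q^k=(1-\alpha)y^k+\alpha\lambda^{k+1},\qquad \|q^k-r^{k+1}\|\le2\eta\|E\|D_k. \tag{12}
$$

Fix $B\ge0$. We consider starting points that satisfy

$$
F(x^0)+\rho\|r^0\|^2+\rho^{-1}\|y^0\|^2\le B. \tag{13}
$$

Any feasible $x^0\in\operatorname{dom}F$ and any $y^0$ satisfy (13) for all $\rho\ge1$, with $B=F(x^0)+\|y^0\|^2$.

Set $B_1=21B+3$ and $\gamma=\eta(1-2\theta)/4$. By Assumption 1(ii), we can fix $R\ge4B_1$ such that the ball of radius $R$ about the origin contains $\{F+\|c-b\|^2\le4B_1\}$. Define

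$$
P_k=L_\rho(w^k)+\frac\tau4s_k^2,\qquad
H_k=F(x^k)+\frac\rho4\|r^k\|^2+\frac4\rho\|y^k\|^2+\frac\tau4s_k^2.
$$

Young's inequality $|\langle y,r\rangle|\le\frac\rho4\|r\|^2+\frac1\rho\|y\|^2$ gives

$$
H_k-\frac5\rho\|y^k\|^2\le P_k\le3H_k. \tag{14}
$$

The letter $C$ denotes positive constants that may depend on the problem and on $B,\eta,\theta,E$, **but not on $\rho$, $\alpha$ or $k$**.

**Lemma 4.** *Let $b$ be arbitrary, $\rho\ge4$ and $H_k\le B_1$. Then:*

*(i) $\|x^{k+1}\|\le R$, $\ F(x^{k+1})\le R$, and*

$$\|r^{k+1}\|+D_k+\|q^k\|\le C\rho^{-1/2},\qquad \|y^k\|+\|y^{k+1}\|+\|\lambda^{k+1}\|\le C\rho^{1/2}.$$

*(ii) $P_{k+1}-P_k\le-\gamma\rho D_k^2+\alpha\rho\,(2\|q^k\|^2+CD_k^2)$.*

*(iii) There is $\xi^{k+1}$ with $(x^{k+1},\lambda^{k+1},\xi^{k+1})\in\mathcal G$ and $\|\xi^{k+1}\|\le C\rho D_k$.*

*Proof.* Let $x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_N^k)$. As in [1], comparison with $u=x_i^k$ in (7) gives

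$$
L_\rho(x^{k,i},y^k)+\frac\tau2\|x_i^{k+1}-z_i^k\|^2\le L_\rho(x^{k,i-1},y^k)+\frac\tau2\|x_i^k-z_i^k\|^2. \tag{15}
$$

Sum over all blocks and use

$$\|x^{k+1}-z^k\|^2-\|x^k-z^k\|^2\ge(1-\theta)s_{k+1}^2-\theta s_k^2.$$

This yields

$$
L_\rho(x^{k+1},y^k)+\frac\tau4s_{k+1}^2\le P_k-\gamma\rho D_k^2. \tag{16}
$$

The multiplier step adds $\alpha\rho\langle q^k,r^{k+1}\rangle$ to the left side. Together with (12), this proves (ii).

Partial sums of (15) give $L_\rho(x^{k,i},y^k)\le P_k\le3B_1$. By Young's inequality,

$$
F(x^{k,i})+\frac\rho4\|c(x^{k,i})-b\|^2\le3B_1+\frac1\rho\|y^k\|^2\le4B_1.
$$

Thus $\|x^{k,i}\|\le R$ for every $i$. For $i=N$, inequality (16) allows us to add $\tau s_{k+1}^2/4$ to the left side. These bounds, $H_k\le B_1$ and (12) prove (i).

Put $\lambda^{k,i}=y^k+\rho(c(x^{k,i})-b)$. Optimality in the $i$th subproblem gives

$$
-\nabla_ih(x^{k,i})-\nabla_ic(x^{k,i})^T\lambda^{k,i}-\tau(x_i^{k+1}-z_i^k)\in\hat\partial f_i(x_i^{k+1}).
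$$

Hence the inclusion in (iii) holds with

$$
\begin{aligned}
\xi_i^{k+1}={}&\nabla_ih(x^{k+1})-\nabla_ih(x^{k,i})-\tau(x_i^{k+1}-z_i^k)\\
&+\nabla_ic(x^{k+1})^T\lambda^{k+1}-\nabla_ic(x^{k,i})^T\lambda^{k,i}.
\end{aligned}
$$

The maps $c,\nabla c,\nabla h$ are Lipschitz on the ball of radius $R$. Moreover,

$$\|x^{k+1}-x^{k,i}\|\le D_k,\qquad \|\lambda^{k+1}-\lambda^{k,i}\|\le C\rho D_k,\qquad \|\lambda^{k+1}\|\le C\rho^{1/2}.$$

The bound on $\xi^{k+1}$ follows. □

For regular $b$, take $\Lambda$ from Lemma 3 and define the potential

$$
\Psi_k=P_k+\frac{10}{\rho}\|y^k-\Lambda(P_k)\|^2. \tag{17}
$$

Since $F$ may be discontinuous, changes in $\Lambda(F(x^k))$ cannot be bounded by step lengths. Evaluating $\Lambda$ at $P_k$ lets the change in $P_k$ absorb the change in $\Lambda$.

**Lemma 5.** *Let $b$ be regular. There are $\rho_0\ge4$ and $\alpha_0\in(0,1]$ such that, for $\rho\ge\rho_0$, $\ 0<\alpha\le\alpha_0$ and every start satisfying (13),*

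$$
\Psi_{k+1}\le\Psi_k-\frac\gamma4\rho D_k^2-\alpha\rho\|q^k\|^2 \tag{18}
$$

*for all $k\ge0$. Moreover, $\Psi_k\ge-1$ and*

$$
T_k:=H_k+\sum_{j<k}\Big(\frac\gamma4\rho D_j^2+\alpha\rho\|q^j\|^2\Big)\le B_1. \tag{19}
$$

*Proof.* Let $M=\sup\|\Lambda\|$ and take $\rho\ge\max\{4,10M^2\}$. For every $p\in\mathbb R$,

$$\tfrac12\|y\|^2-M^2\le\|y-\Lambda(p)\|^2\le2\|y\|^2+2M^2.$$

Also $P_0\le F(x^0)+\rho\|r^0\|^2+\|y^0\|^2/(2\rho)$. Hence (13) and (14) give

$$
\Psi_k\ge H_k-1,\qquad \Psi_0\le21B+2=B_1-1. \tag{20}
$$

Suppose inductively that $\Psi_k\le\Psi_0$. Then $H_k\le B_1$, so Lemma 4 applies. If $\rho$ is large enough that $C\rho^{-1/2}\le\varepsilon$, Lemma 3 applies at $x^{k+1}$. By Lemma 4(i),

$$
|P_{k+1}-F(x^{k+1})|\le\|y^{k+1}\|\|r^{k+1}\|+\frac\rho2\|r^{k+1}\|^2+\frac\tau4s_{k+1}^2
\le C\rho^{1/2}(\|r^{k+1}\|+D_k).
$$

Put $\delta^k=\lambda^{k+1}-\Lambda(P_{k+1})$. From (4), (12), Lemma 4(iii) and the Lipschitz continuity of $\Lambda$, we obtain

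$$
\|\delta^k\|\le C\rho D_k+C\rho^{1/2}\|q^k\|. \tag{21}
$$

Let $e^k=y^k-\Lambda(P_k)$ and $\tilde e=y^k-\Lambda(P_{k+1})$. Both have norm at most $C\rho^{1/2}$, so

$$
\|\tilde e\|^2-\|e^k\|^2\le C\rho^{1/2}|P_{k+1}-P_k|. \tag{22}
$$

We have $e^{k+1}=(1-\alpha)\tilde e+\alpha\delta^k$ and $\rho q^k=\delta^k-\tilde e$. Convexity of the squared norm therefore gives

$$
\|e^{k+1}\|^2-\|\tilde e\|^2\le-\alpha\|\tilde e\|^2+\alpha\|\delta^k\|^2\le-\frac\alpha2\rho^2\|q^k\|^2+2\alpha\|\delta^k\|^2. \tag{23}
$$

Write $p=P_{k+1}-P_k$. Combining (21)–(23),

$$
\Psi_{k+1}-\Psi_k\le p+C\rho^{-1/2}|p|-5\alpha\rho\|q^k\|^2+C\alpha\rho D_k^2+C\alpha\|q^k\|^2.
$$

Take $\rho$ so large that $C\rho^{-1/2}\le1/2$. The function $p\mapsto p+|p|/2$ is increasing, so Lemma 4(ii) implies

$$
p+\tfrac12|p|\le-\frac\gamma2\rho D_k^2+\frac32\alpha\rho\,(2\|q^k\|^2+CD_k^2).
$$

Thus, for a constant $C_*$ independent of $\rho,\alpha,k$,

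$$
\Psi_{k+1}-\Psi_k\le-\Big(\frac\gamma2-C_*\alpha\Big)\rho D_k^2-\Big(2-\frac{C_*}{\rho}\Big)\alpha\rho\|q^k\|^2.
$$

Choose $\alpha_0=\min\{1,\gamma/(4C_*)\}$, and choose $\rho_0\ge C_*$ to meet the earlier requirements. This proves (18) and completes the induction. Summing (18) and using (20) gives (19). □

**Lemma 6.** *Let $b$ and the parameters be arbitrary. Suppose that $\{w^k\}$ is bounded and $\beta_k:=D_k+\|q^k\|\to0$. Then every cluster point $\bar w$ is a KKT point, and $L_\rho(w^k)\to L_\rho(\bar w)$ along every subsequence converging to $\bar w$.*

*Proof.* Let $w^{k_j+1}\to\bar w=(\bar x,\bar y)$. Then $x^{k_j,i}\to\bar x$, $\ z^{k_j}\to\bar x$ and $y^{k_j}\to\bar y$. By (12), $c(\bar x)=b$.

Up to a constant, the $i$th subproblem minimizes $f_i+Q_j$. Here $Q_j$ converges locally uniformly to a $C^1$ function $Q$ with

$$\nabla Q(\bar x_i)=\nabla_ih(\bar x)+\nabla_ic(\bar x)^T\bar y.$$

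For every $u$, it follows that

$$\limsup_j f_i(x_i^{k_j+1})+Q(\bar x_i)\le f_i(u)+Q(u).$$

By lower semicontinuity, $\bar x_i$ minimizes $f_i+Q$. Hence $-\nabla Q(\bar x_i)\in\hat\partial f_i(\bar x_i)$, which is the KKT condition. Taking $u=\bar x_i$ also gives $f_i(x_i^{k_j+1})\to f_i(\bar x_i)$. □

We can now prove the main result.

**Theorem 2.** *Suppose that Assumption 1 holds and that $b$ is regular, as is every $b$ outside a closed definable set of dimension less than $m$. Given $B,\eta,\theta,E$, there are $\rho_0,\alpha_0>0$ with the following property. For all $\rho\ge\rho_0$ and $0<\alpha\le\alpha_0$, every sequence generated by Algorithm 1 from a start satisfying (13) converges to a KKT point of (1), and*

$$\sum_{k=0}^\infty\|w^{k+1}-w^k\|<\infty.$$

*Moreover, for every $K\ge1$, the KKT residuals satisfy*

$$
\min_{1\le k\le K}\big(\|\xi^k\|^2+\|c(x^k)-b\|^2\big)\le\frac CK\Big(\rho+\frac1{\alpha\rho}\Big). \tag{24}
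$$

*Proof.* Take $\rho_0,\alpha_0$ from Lemma 5. Inequality (19), Lemma 4(iii) and (12) give (24). They also show that $\{w^k\}$ is bounded and $\beta_k\to0$.

The rest adapts the finite-length argument of [17]. Constants $C'$ may now depend on the fixed $\rho$ and $\alpha$. Let $v=\lim\Psi_k$ and $\Delta_k=\Psi_k-v\ge0$. Since $e^{k+1}=\delta^k-(1-\alpha)\rho q^k$, inequalities (18) and (21) give

$$
\beta_k^2\le C'(\Delta_k-\Delta_{k+1}),\qquad 0\le\Psi_{k+1}-L_\rho(w^{k+1})\le C'\beta_k^2. \tag{25}
$$

Thus $L_\rho(w^k)\to v$. By Lemma 6, $L_\rho=v$ on the compact set $\Omega$ of cluster points, and $\operatorname{dist}(w^k,\Omega)\to0$. For $k\ge1$, the vector

$$
\zeta^k=\big(\xi^k+\nabla c(x^k)^T(y^k+\rho r^k-\lambda^k),\ r^k\big)
$$

belongs to $\hat\partial L_\rho(w^k)$ and satisfies $\|\zeta^k\|\le C'\beta_{k-1}$.

If some $\Delta_k$ is zero, the sequence is eventually constant by (25). Otherwise, take $\varphi$ from (6) for $\Theta=L_\rho$. For large $k$ there are two cases.

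(i) If $L_\rho(w^k)-v\ge\Delta_k/2$, then (6) and concavity give $C'\varphi'(\Delta_k/2)\beta_{k-1}\ge1$.

(ii) If $L_\rho(w^k)-v<\Delta_k/2$, then (25) gives $\Delta_k\le C'\beta_{k-1}^2$.

In both cases, the concave function $\psi(s)=2\varphi(s/2)+2\sqrt s$ satisfies $C'\psi'(\Delta_k)\beta_{k-1}\ge1$. By (25),

$$\beta_k^2\le C'\beta_{k-1}\big(\psi(\Delta_k)-\psi(\Delta_{k+1})\big),$$

and hence

$$\beta_k\le\tfrac12\beta_{k-1}+C'\big(\psi(\Delta_k)-\psi(\Delta_{k+1})\big).$$

Summation gives $\sum_k\beta_k<\infty$. Since $\|w^{k+1}-w^k\|\le C'\beta_k$, the sequence has finite length. Its limit is a KKT point by Lemma 6. □

A generic tilt improves the rate. The geometric part of the next proof follows [12, 18].

**Theorem 3.** *Let $F_a=F-\langle a,\cdot\rangle$. There is a closed definable set $\Sigma\subset\mathbb R^n\times\mathbb R^m$ of dimension less than $n+m$ with the following property. If $(a,b)\notin\Sigma$ and Assumption 1 holds for $F_a$, then $b$ is regular for $F_a$, and the sequences of Theorem 2 for this objective converge R-linearly.*

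*Proof.* The pairs $(a,b)$ for which $b$ is not regular for $F_a$ form a definable set. By Theorem 1, it has empty interior. We exclude its closure.

Partition $\operatorname{dom}F$ into finitely many $C^1$ cells on which $F$ is $C^1$. The component of a Fréchet subgradient tangent to a cell is uniquely determined. Hence the graph of $\hat\partial F$ has dimension at most $n$, and

$$\mathcal K=\{(a',c(x),x,\lambda,F(x)):\ (x,\lambda,a')\in\mathcal G\}$$

has dimension at most $n+m$.

Apply cell decomposition and exclude another closed set of lower dimension. Over a neighborhood of each remaining $(a,b)$, the set $\mathcal K$ is a finite union of graphs of $C^1$ maps

$$(a',b')\mapsto(X_j,Y_j,F\circ X_j).$$

The subgradient inequality along these maps, together with $c(X_j)=b'$, gives

$$d(F\circ X_j)=\langle a',dX_j\rangle-\langle Y_j,db'\rangle.$$

Therefore $G_j=F_a(X_j)+\langle Y_j,b'-b\rangle$ satisfies

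$$dG_j=\langle a'-a,dX_j\rangle+\langle b'-b,dY_j\rangle.$$

It follows that

$$
G_j(a',b')-G_j(a,b)=O(\|a'-a\|^2+\|b'-b\|^2). \tag{26}
$$

Now use the notation of Theorem 2 for $F_a$. For large $k$, the pair $(x^k,\lambda^k)$ lies on one of these graphs over $(a+\xi^k,b+r^k)$. The corresponding value of $G_j$ differs from $L_\rho(w^k)$ by

$$\langle y^k-\lambda^k,r^k\rangle+\frac\rho2\|r^k\|^2=O(\beta_{k-1}^2).$$

There are finitely many numbers $G_j(a,b)$, and $L_\rho(w^k)\to v$. Thus only graphs with $G_j(a,b)=v$ occur for large $k$. By (25) and (26),

$$\Delta_k\le C'\beta_{k-1}^2\le C''(\Delta_{k-1}-\Delta_k).$$

Hence $\Delta_k$, $\beta_k$ and $\sum_{j\ge k}\|w^{j+1}-w^j\|$ all decay geometrically. □

The thresholds $\rho_0,\alpha_0$ are usually unknown. However, $T_k$ in (19) does not involve $\Lambda$, so it can be monitored.

**Theorem 4.** *Suppose that Assumption 1 holds with $F\ge0$. Let $x^0\in\operatorname{dom}F$ be feasible, and put $B=F(x^0)$. For $j=2,3,\dots$, run Algorithm 1 from $(x^0,0)$ with $\rho=2^j$ and $\alpha=4^{-j}$, passing to the next $j$ as soon as $T_k>B_1$.*

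*(i) If some run never stops, it is bounded and all its cluster points are KKT points. This case occurs for every regular $b$.*

*(ii) Otherwise, for all large $j$, run $j$ contains an iterate with $\|\xi^k\|+\|r^k\|\le C2^{-j/2}$.*

*Proof.* In a run that never stops, $T_k\le B_1$ gives boundedness and $\beta_k\to0$, so Lemma 6 applies. For regular $b$, Lemma 5 shows that a run with sufficiently large $j$ cannot stop. This proves (i).

Suppose that a run stops at index $K$. Lemma 4 applies for all $k<K$ and gives

$$
\|y^K\|\le CK\alpha\rho^{1/2},\qquad \sum_{k<K}\alpha\rho\|q^k\|^2\le CK\alpha,\qquad P_K+\gamma\rho\sum_{k<K}D_k^2\le B+CK\alpha.
$$

By (14),

$$B_1<T_K\le B+CK\alpha+C(K\alpha)^2.$$

Since $B_1-B\ge3$, we get $K\ge1/(C\alpha)$. On the other hand, $T_{K-1}\le B_1$ gives $\sum_{k=1}^{K-1}\|\xi^k\|^2\le C\rho$. For large $j$, some iterate therefore satisfies $\|\xi^k\|^2\le C\alpha\rho=C2^{-j}$. It also satisfies $\|r^k\|^2\le C/\rho=C2^{-j}$. □

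## 4. Application and Counterexamples

The right-hand side of (2) is zero and need not be regular. For losses that depend on residuals, the data supply the required genericity.

**Corollary 1.** *In (2), let $f_i(x)=\phi_i(A_ix-d_i)$ with arbitrary matrices $A_i$. Suppose that $g$ and the $\phi_i$ are lower semicontinuous, definable and bounded below, that $g$ is proper, and that the $\phi_i$ are finite-valued. For every $d=(d_1,\dots,d_N)$ outside a closed definable set of lower dimension, the following holds.*

*Assume that one of $g,f_1,\dots,f_N$ has bounded sublevel sets. Start from $x_0^0=\dots=x_N^0\in\operatorname{dom}g$ and any $y^0$. For all sufficiently large $\rho$ and sufficiently small $\alpha$, Algorithm 1 converges, and all blocks have a common limit $x^*$ with*

$$0\in\hat\partial g(x^*)+\sum_{i=1}^N\hat\partial f_i(x^*).$$

*Proof.* Denote the objective by $F_d$. Let $S$ be the definable set of $d$ for which $0$ is not regular for $F_d$. Translating each $x_i$, $i\ge1$, by $b_i$ shows that $b$ is regular for $F_d$ exactly when $0$ is regular for $F_{d'}$, where $d_i'=d_i-A_ib_i$.

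If $d$ were an interior point of $S$, all small $b$ would be nonregular for $F_d$. This contradicts Theorem 1, so the closure of $S$ has lower dimension.

On a sublevel set of $F_d+\|c\|^2$, one block and all differences $x_i-x_0$ are bounded. Thus Assumption 1 holds and Theorem 2 applies. Adding the KKT conditions of the blocks eliminates the multipliers. □

The corollary covers $\ell_0$, $\ell_{1/2}$ and truncated losses, combined with any coercive lower semicontinuous definable regularizer. It also covers the two compressed sensing models of [1] when the centers of their two penalties are shifted by generic, arbitrarily small vectors. It makes no claim about those models with both centers exactly at zero.

**Example 1** (the exceptional set is needed). Consider

$$\min\ 2|x_0|+x_1^2-|x_1|\qquad\text{s.t. } x_1-x_0=0.$$

Assumption 1 holds. On the feasible line the objective is $|x|+x^2$, so no nonzero point is stationary. At zero, the second block has an empty Fréchet subdifferential. Hence there is no KKT point in the sense of Definition 1. By Lemma 6, Algorithm 1 has no convergent primal–dual sequence, whatever the parameters.

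**Example 2** (damping is needed). Let $p=(1,2)$ and consider two blocks in $\mathbb R^2$ with the constraint $x_1-x_0=b$. Let $g(x_0)=-|\langle p,x_0\rangle|$ on the closed unit disk and $g=+\infty$ outside it. Let $f_1$ be the indicator of $\mathbb R\times\{0\}$. Assumption 1 holds.

Use the undamped method of [1], as in Remark 1, with $\theta_k=0$ and $0<\eta\le1/8$. Put $o=(2b_2,-b_2)$ and

$$
\hat u=\Big(\frac1{1+(1+2\eta)^2},\,0\Big),\qquad
u=\Big((1+2\eta)\hat u_1,\,\frac4{1+4\eta}\Big),\qquad
\bar y=\Big(0,-\frac{u_2}2\Big).
$$

These vectors satisfy $2\bar y=(1+2\eta)\hat u-u$ and $(1+2\eta)u+\hat u+\bar y=p$. We claim that, for all small $b$ and all large $\rho$, the method has the two-cycle

$$
x_0^k=o+(-1)^k\frac u\rho,\qquad x_1^k=o+b+(-1)^k\frac{\hat u}\rho,\qquad y^k=(-1)^k\bar y.
$$

By symmetry, it suffices to check a step with $k$ odd. Substitute $x_0=o+u'/\rho$ and ignore the disk for the moment. The first subproblem minimizes

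$$
-|\langle p,u'\rangle|+\langle e,u'\rangle+\frac{1+\eta}2\|u'\|^2,\qquad e=\bar y+\hat u+\eta u=p-(1+\eta)u.
$$

Since $\langle p,e\rangle<5-2u_2\le5-16/3<0$, its unique minimizer is $u'=(p-e)/(1+\eta)=u$. The resulting $x_0$ lies in the disk for small $b$ and large $\rho$.

The second subproblem minimizes a strictly convex quadratic on a line. Its gradient at the proposed point is $-\bar y+(1+2\eta)\hat u-u=\bar y$, which is normal to the line. The same expression is the new multiplier. This proves the claim.

After normalizing $F\ge0$, these starts satisfy (13) with a fixed $B$. Thus the conclusion of Theorem 2 fails for $\alpha=1$ on an open set of right-hand sides, even with two blocks.

## 5. Conclusion

For definable problems and almost every right-hand side, the objective value determines the multiplier up to the KKT residual. Under Assumption 1 and a nearly feasible start, this replaces the smooth block and the range condition in the analysis of damped multiblock inertial ADMM. It gives convergence of the whole sequence with fixed parameters, including for discontinuous blocks and nonlinear constraints. The thresholds come from a nonconstructive error bound, and estimating them for specific models remains open.

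## References

[1] Y. Liu and Y. Dang, "Convergence analysis of multiblock inertial ADMM for nonconvex consensus problem," *Journal of Mathematics*, vol. 2023, Article ID 4316267, 2023.

[2] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM Journal on Optimization*, vol. 25, pp. 2434–2460, 2015.

[3] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM Journal on Optimization*, vol. 26, pp. 337–364, 2016.

[4] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *Journal of Scientific Computing*, vol. 78, pp. 29–63, 2019.

[5] J. Bolte, S. Sabach, and M. Teboulle, "Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence," *Mathematics of Operations Research*, vol. 43, pp. 1210–1232, 2018.

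[6] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Mathematical Programming*, vol. 155, pp. 57–79, 2016.

[7] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Mathematical Programming*, vol. 162, pp. 165–199, 2017.

[8] J. Zhang and Z.-Q. Luo, "A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization," arXiv:2006.16440, 2020.

[9] W. Kong and R. D. C. Monteiro, "Global complexity bound of a proximal ADMM for linearly constrained nonseparable nonconvex composite programming," *SIAM Journal on Optimization*, vol. 34, pp. 201–224, 2024.

[10] A. De Marchi, X. Jia, C. Kanzow, and P. Mehlitz, "Constrained composite optimization and augmented Lagrangian methods," *Mathematical Programming*, vol. 201, pp. 863–896, 2023.

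[11] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[12] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, pp. 513–534, 2016.

[13] J. Bolte, A. Hochart, and E. Pauwels, "Qualification conditions in semialgebraic programming," *SIAM Journal on Optimization*, vol. 28, pp. 1867–1891, 2018.

[14] T. L. Loi, "Verdier and strict Thom stratifications in o-minimal structures," *Illinois Journal of Mathematics*, vol. 42, pp. 347–356, 1998.

[15] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[16] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM Journal on Optimization*, vol. 18, pp. 556–572, 2007.

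[17] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Mathematical Programming*, vol. 146, pp. 459–494, 2014.

[18] D. Drusvyatskiy and A. S. Lewis, "Semi-algebraic functions have small subdifferentials," *Mathematical Programming*, vol. 140, pp. 5–29, 2013.
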